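\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{prop}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[Theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\rch}{rch}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Nash Dimension Reduction from Samples\\ with Subpolynomial Loss of Reach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

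\begin{abstract}
By Nash's theorem, a $d$-dimensional manifold can be placed in $\OO(d)$ dimensions without changing any length. The image is usually so wrinkled, however, that methods for smooth manifolds no longer apply to it. In this work we show that almost all of the wrinkling can be avoided. Given samples with fill distance $h$ from a closed $C^{m+1}$ submanifold of $\RR^n$ ($m\geq2$), and any $\eps\geq Ch^m$, we construct an embedding into $\RR^{42d+21}$ with distortion $\eps$ and reach at least $\exp(-C\sqrt{\log(1/\eps)})$. The target dimension depends on $d$ alone, and the constants do not depend on $n$. In the limit, every closed $d$-manifold with a $C^2$ metric has an isometric embedding into $\RR^{42d}$ whose derivative has modulus of continuity $r\exp(C\sqrt{\log(1/r)})$. Thus a single embedding, in a fixed dimension linear in $d$, belongs to $C^{1,\alpha}$ for all $\alpha<1$ at once. Conversely, below dimension $d+d(d-1)/6$ the reach must in general be $\OO(1/\sqrt{\log(1/\eps)})$.
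\end{abstract}

\noindent\textbf{keywords:} Manifold learning, Dimension reduction, Isometric embedding, Reach, Convex integration

\section{Introduction}

High dimensional data are often modeled as samples from a submanifold $\MM\subset\RR^n$ of small dimension $d$. One can then either map the data into a space of lower dimension, or work with $\MM$ where it lies. Sober and Levin \cite{SL} developed the Manifold Moving Least-Squares projection (MMLS) for the second purpose, on the grounds that dimension reduction distorts the data. They observed that Nash's theorem \cite{Nash54} does provide an undistorted $C^1$ embedding into $\RR^{2d}$, and left open how such a map could be obtained from samples.

Behind this question lies another one. The image of a $C^1$ embedding may have reach zero, whereas the guarantees for MMLS, and for most methods that process a sampled manifold, require the reach to be large compared with the fill distance. A useful reduction must therefore control three quantities together: the target dimension $N$, the distortion $\eps$ of lengths, and the reach of the image.

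Existing methods control some of them. Random linear maps preserve lengths up to $\eps$, but use a dimension proportional to $\eps^{-2}$ \cite{BW,Clarkson}. The popular nonlinear algorithms come with no general guarantee of isometry \cite{MZ}. Verma \cite{Verma} turned Nash's spirals into an algorithm whose target dimension is independent of $\eps$, but exponential in $d$. The smooth embedding theorems of Nash and G\"unther \cite{Nash56,Gunther} give no distortion and positive reach, in at best about $d^2/2$ dimensions, and a quadratic dimension is necessary for this \cite{GR}.

In geometry the same trade-off is studied through isometric maps of class $C^{1,\alpha}$. Mollifying such a map gives distortion $\eps$ with curvature of order $\eps^{-(1-\alpha)/(2\alpha)}$ \cite{CDS}. In $\RR^{2d}$, Cao and Sz\'ekelyhidi \cite{CS} obtain $\alpha<1/(d+2)$ for $d\geq3$. In codimension one, Inauen \cite{Inauen} obtains $\alpha<1/(2d-1)$; see \cite{Lewicka,LL} for general codimension. K\"all\'en \cite{Kallen} reached every $\alpha<1$ in high codimension, a property now called full flexibility. The smallest dimension in which we know it from the literature is $N=d(d+1)/2+1$, for domains of $\RR^d$. This is due to Cao, Hirsch, Inauen and Lewicka \cite{CHIL} for the Monge--Amp\`ere system, whose flexibility is transferred to isometric immersions in \cite{IL}. Thus these constructions need a quadratic dimension to avoid a polynomial loss of reach.

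In this work we show that one fixed linear dimension is enough. From a sample of fill distance $h$, and for any $\eps\geq Ch^m$, we construct a smooth map $F:\RR^n\to\RR^{42d+21}$ which embeds $\MM$ with distortion $\eps$ and satisfies
\[
\rch F(\MM)\geq\exp\big(-C\sqrt{\log(1/\eps)}\big)
\]
(Theorem \ref{thm:samples}). The same construction embeds every closed Riemannian $d$-manifold isometrically into $\RR^{42d}$, with a regularity stronger than every $C^{1,\alpha}$, $\alpha<1$ (Theorem \ref{thm:exact}). Some loss of reach is unavoidable. For a suitable smooth $\MM$, distortion $\eps$ in any dimension $N<d+d(d-1)/6$ forces the reach below $C/\sqrt{\log(1/\eps)}$ (Theorem \ref{thm:lower}).

The difficulty is that a fixed number of coordinates must be used again and again. A new oscillation interacts with the curvature left in the same coordinates by earlier ones, and this normally costs a power of $\eps$. We first sweep the old curvature onto thin slabs in general position, which frees most coordinates at each point. The sweeping creates a large metric error. The key fact (Lemmas \ref{lem:algebra} and \ref{lem:step}) is that this error can also be moved onto the slabs, where the new oscillation cancels it. Each reuse then multiplies the curvature only by a constant.

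Several tools are borrowed. The spirals are Nash's, and the mollification scheme follows \cite{CDS}. The passage through a von K\'arm\'an system follows \cite{Lewicka,IL}. Oscillating errors are removed by symmetric gradients as in \cite{CHI,Inauen}. Concentrating each direction on its own thin set is in the spirit of Mikado flows \cite{DS}.

In Section \ref{sec:prelim} we collect the results that we quote. Section \ref{sec:reduction} describes the reduction map, and Section \ref{sec:theory} contains its analysis. Section \ref{sec:example} gives the example in which reach must be lost.

\section{Preliminaries}\label{sec:prelim}

Throughout, $|\cdot|$ is the Euclidean norm of a vector or tensor and $\norm{\cdot}$ is the supremum norm. We write $\TT=\RR^D/\ZZ^D$. We identify $\CC$ with $\RR^2$, so that $\langle z,w\rangle=\mathrm{Re}(\bar zw)$.

\subsection{Distortion, reach and interpolation}

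\begin{definition}
An embedding $F$ of $\MM$ has \emph{distortion at most $\eps$} if $(1-\eps)|v|\leq|dF(v)|\leq(1+\eps)|v|$ for all tangent vectors $v$.
\end{definition}

Geodesic distances are then preserved within the same factors. The reach of a closed $C^2$ submanifold is given by Federer's formula \cite[Theorem 4.18]{Federer},
\begin{equation}\label{eq:federer}
\rch\MM=\inf_{p\neq q\in\MM}\frac{|q-p|^2}{2\dist(q-p,T_p\MM)}.
\end{equation}
If $\rch\MM\geq\tau$ and $p,q\in\MM$ are at geodesic distance $s\leq\tau$, then \cite{BLW}
\begin{equation}\label{eq:chord}
|p-q|\geq s-s^3/(24\tau^2).
\end{equation}

\begin{Theorem}[\cite{Fefferman,FK}]\label{thm:extension}
For every finite $Y\subset\RR^D$ and $k\geq1$ one can compute a linear operator $\mathcal E:\RR^Y\to C^k(\RR^D)$ such that $\mathcal Ef=f$ on $Y$, and $\norm{\mathcal Ef}_{C^k}\leq C(k,D)\|\tilde f\|_{C^k}$ for every extension $\tilde f$ of $f$.
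\end{Theorem}

\begin{Theorem}[see {\cite[Chapter 11]{Wendland}}]\label{thm:zeros}
Let $f$ be a $C^{m+1}$ function on the unit ball of $\RR^d$ that vanishes on a set of fill distance $h\leq h_0(d,m)$. Then $|\nabla f(0)|\leq C(d,m)h^m\norm{f}_{C^{m+1}}$.
\end{Theorem}

\begin{remark}\label{rem:vector}
Both theorems hold for $\RR^n$-valued functions with constants independent of $n$. It suffices to apply them to $\langle f,e\rangle$ for each unit vector $e$, using the linearity of $\mathcal E$.
\end{remark}

\subsection{Induced metrics}

For vectors put $\xi\odot\zeta=\frac12(\xi\otimes\zeta+\zeta\otimes\xi)$ and $\xi^2=\xi\otimes\xi$. The metric induced by a map $v$ is $\QQ(v)=\nabla v^T\nabla v$. For scalar functions,
\begin{equation}\label{eq:parts}
f\nabla^2g+\nabla f\odot\nabla g=\sym\nabla(f\nabla g).
\end{equation}
For symmetric matrices $S,T$ and a symmetric matrix field $G$, let
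\begin{align*}
(S\wedge T)_{ijkl}&=\tfrac12(S_{ik}T_{jl}+S_{jl}T_{ik}-S_{il}T_{jk}-S_{jk}T_{il}),\\
(\LL G)_{ijkl}&=\tfrac12(\partial_j\partial_kG_{il}+\partial_i\partial_lG_{jk}-\partial_i\partial_kG_{jl}-\partial_j\partial_lG_{ik}).
\end{align*}
The curvature tensor of a metric $G$ is $\LL G$ plus a continuous function of $(G,\nabla G)$. Direct differentiation gives
\begin{equation}\label{eq:L}
\LL(\sym\nabla X)=0,\qquad \LL\QQ(v)=\sum_a\nabla^2v_a\wedge\nabla^2v_a,
\end{equation}
where $v_a$ are the real components of $v$.

Fix an even, nonnegative, smooth kernel of integral one, supported in the unit ball, and let $f_\ell$ be the mollification of $f$ at scale $\ell$. Besides the usual estimates, we use the commutator bound \cite[Lemma 1]{CDS}
\begin{equation}\label{eq:commutator}
\norm{\nabla^i\big(\QQ(v)_\ell-\QQ(v_\ell)\big)}\leq C\ell^{2-i}\norm{\nabla^2v}^2,\qquad i=0,1,2.
\end{equation}

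\section{Nash reduction for sampled manifolds}\label{sec:reduction}

\subsection{The reduction map}

\subsubsection*{Sampling Assumptions}
Let $m\geq2$ and $b\geq1$.
\begin{enumerate}
\item $\MM\subset\RR^n$ is a closed connected $d$-dimensional submanifold, with reach at least $1/b$ and volume at most $b$.
\item Every $p\in\MM$ has a neighborhood in $\MM$, containing $\MM\cap B_{1/(4b)}(p)$, which is a graph over the ball of radius $1/(4b)$ in $T_p\MM$. The graphing function has $C^{m+1}$ norm at most $b$.
\item $R=\{r_i\}\subset\MM$ is finite, with fill distance $h=\max_{x\in\MM}\min_i|x-r_i|$.
\end{enumerate}
We translate so that $r_1=0$ and put $D=2d+1$. In this section the constants depend only on $d,m,b$, and $h$ is smaller than such a constant.

\medskip\noindent\textbf{Step 1 -- The linear coordinates.}
Find a linear map $\iota:\RR^n\to\RR^D$ of operator norm at most one such that
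\begin{equation}\label{eq:iota}
|\iota x|\leq1/4,\qquad|\iota(x-y)|\geq c|x-y|\qquad(x,y\in\MM).
\end{equation}
This is a quantitative form of Whitney's secant argument, which was introduced to data analysis in \cite{BK}. The Appendix shows how to find $\iota$ from $R$. This map may change lengths by a large constant factor.

\medskip\noindent\textbf{Step 2 -- The metric.}
Apply Theorem \ref{thm:extension}, with $k=m+1$, to the data $\iota r_i\mapsto r_i$. Multiply the result by a fixed cutoff which equals one on $B_{1/3}(0)$ and is supported in $(-\frac12,\frac12)^D$. This gives $\Psi:\TT\to\RR^n$. Define
\[
G=I+\nabla\Psi^T(I_n-\iota^T\iota)\nabla\Psi.
\]

\noindent\textbf{Step 3 -- The correction of lengths.}
Construct $u:\TT\to\RR^{21D}$ with $\QQ(u)$ close to $G$, by the iteration of Section \ref{sec:theory}. The reduction map is $F=u\circ\iota$.

\begin{Lemma}\label{lem:metric}
We have $G\geq I$ and $\norm{G}_{C^2}\leq C$. For $x\in\MM$ and every unit vector $v\in T_x\MM$,
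\[
|G_{\iota x}(\iota v,\iota v)-1|\leq Ch^m.
\]
\end{Lemma}
\begin{proof}
By \eqref{eq:iota} and the inverse function theorem, $\iota(\MM)$ is a graph of bounded $C^{m+1}$ norm in balls of a fixed radius. In these graph coordinates $(\iota|_\MM)^{-1}$ has bounded $C^{m+1}$ norm. Extend it constantly in the remaining coordinates and glue with a partition of unity. This gives an extension of the data with bounded norm, so $\norm{\Psi}_{C^{m+1}}\leq C$ by Theorem \ref{thm:extension} and Remark \ref{rem:vector}. The first two claims follow, since $m\geq2$ and $\iota^T\iota\leq I_n$.

The map $x\mapsto\Psi(\iota x)-x$ vanishes on $R$. By Theorem \ref{thm:zeros}, $\nabla\Psi\,\iota v=v+\OO(h^m)$. Hence $G(\iota v,\iota v)=|\iota v|^2+(1-|\iota v|^2)+\OO(h^m)$.
\end{proof}

\subsection{Dependence on the ambient dimension}

By linearity, $\Psi=\sum_if_i\,r_i$ with scalar functions $f_i$ that depend only on the points $\iota r_i$. Therefore
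\[
G=I+\sum_{i,j}\big(\langle r_i,r_j\rangle-\langle\iota r_i,\iota r_j\rangle\big)\nabla f_i\otimes\nabla f_j.
\]
Once $\iota$ and these inner products are known, $n$ plays no further role in the construction. Mapping a new point takes $\OO(nd)$ operations, followed by one evaluation of a function of $2d+1$ variables. We make no claim about the practical cost of Step 3, whose constants grow quickly with $d$.

\section{Theoretical analysis of the reduction}\label{sec:theory}

The goal of this section is Theorems \ref{thm:exact} and \ref{thm:samples}. The dimension $D\geq2$ of the torus is now arbitrary. In Sections \ref{sec:slabs}--\ref{sec:vk} all constants depend only on $D$.

\subsection{Slabs and registers}\label{sec:slabs}

Let $\Xi=\{-2,-1,0,1,2\}^D\setminus\{0\}$. A homogeneous polynomial of degree two or four that vanishes on $\Xi$ is zero. In particular the matrices $\xi^2$, $\xi\in\Xi$, span the symmetric matrices. Fix real linear functionals $L_\xi$ with $S=\sum_{\xi\in\Xi}L_\xi(S)\xi^2$, and extend them complex linearly.

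We call the coordinates of $\CC^{2D}$ \emph{registers}. Let $J=\{1,\dots,2D\}\times\Xi$. An index $j\in J$ has a register $a(j)$ and a direction $\xi_j$, and $J_a$ is the set of indices with register $a$. We number the indices $1,\dots,|J|$. By the symmetries of $\Xi$ there is $\gamma>0$ with $I=\gamma\sum_j\xi_j^2$.

The first lemma assigns to each index a family of parallel slabs. It also provides, along each slab, registers that no other slab is using.

\begin{Lemma}[Allocation of registers]\label{lem:slabs}
There are numbers $o_j$, a smooth $1$-periodic function $\psi$ with $\int_0^1\psi^2=1$, and smooth real functions $\phi_{k,a}$ on $\TT$ ($k\in J$, $1\leq a\leq2D$) such that, with $\chi_j(y)=\psi(\xi_j\cdot y-o_j)^2$,
\begin{equation}\label{eq:alloc}
\sum_a\phi_{k,a}^2=\chi_k,\qquad
\phi_{j,a}\phi_{k,a}=0\quad(j\neq k),\qquad
\phi_{k,a}\chi_j=0\quad(j\in J_a).
\end{equation}
\end{Lemma}
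\begin{proof}
Choose the $o_j$ so that they and $1$ are linearly independent over the rationals. Put $t_j(y)=\dist(\xi_j\cdot y-o_j,\ZZ)$. Any $D+1$ of the $\xi_j$ satisfy a nontrivial integer relation, so the corresponding $t_j$ have no common zero. By compactness there is $\varrho\in(0,\frac14)$ such that, at each point, at most $D$ indices satisfy $t_j\leq\varrho$. Fix $0<\varrho_0<\dots<\varrho_{|J|}=\varrho$, and take $\psi$ supported within distance $\varrho_0$ of $\ZZ$.

For $S\subset J$, list the positive integers outside $a(S)$ in increasing order. Let $c_k(S)$ be the entry in position $1+\#\{j\in S:j<k\}$. If $k\in S$ and $|S|\leq D$, then $c_k(S)\leq2D$. Moreover,
\begin{equation}\label{eq:monotone}
j<k\ \text{ and }\ j\in S\subset S'\quad\Longrightarrow\quad c_j(S)<c_k(S').
\end{equation}
Choose smooth $p_{k,j}:\TT\to[0,1]$, equal to $1$ where $t_j\leq\varrho_{k-1}$ and to $0$ where $t_j\geq\varrho_k$. The weights
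\[
\pi_{k,S}=\prod_{j\in S}p_{k,j}\prod_{j\notin S}(1-p_{k,j})
\]
sum to one over $S$. At a point where $\pi_{k,S}\neq0$ we have
\begin{equation}\label{eq:sandwich}
\{j:t_j\leq\varrho_{k-1}\}\subset S\subset\{j:t_j<\varrho_k\}.
\end{equation}
For every positive integer $a$ put $\beta_{k,a}=\sum_{S:\,c_k(S)=a}\pi_{k,S}$ and
\[
\phi_{k,a}(y)=\psi(\xi_k\cdot y-o_k)\,\beta_{k,a}(y)\Big(\sum_{a'}\beta_{k,a'}(y)^2\Big)^{-1/2}.
\]
Where $\chi_k\neq0$, every $S$ in \eqref{eq:sandwich} contains $k$ and has at most $D$ elements. So only $a\leq2D$ occur, and the first identity holds.

Suppose that $j<k$ and $\phi_{j,a}\phi_{k,a}\neq0$ at some point. Then $c_j(S)=c_k(S')=a$ for some sets with $\pi_{j,S}\pi_{k,S'}\neq0$. By \eqref{eq:sandwich}, $j\in S\subset S'$, which contradicts \eqref{eq:monotone}.

Finally, where $\chi_j\neq0$, every $S$ in \eqref{eq:sandwich} contains $j$, so $c_k(S)\neq a(j)$.
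\end{proof}

\begin{remark}\label{rem:flat}
On the support of $\phi_{k,a}$, the functions $\phi_{j,a}$ ($j\neq k$) and $\chi_j$ ($j\in J_a$) vanish with all their derivatives, because they vanish on the open set $\{\phi_{k,a}\neq0\}$.
\end{remark}

The second lemma will be used to move a metric error onto the slabs. It shows that the only obstruction is a curvature tensor.

\begin{Lemma}\label{lem:algebra}
Let $Y=(Y_j)_{j\in J}$ be real symmetric matrices and $\Phi(Y)=\sum_j\xi_j^2\wedge Y_j$. Then
\[
Y_j=\sum_k\omega_{jk}\xi_k^2+S_j(\Phi(Y)),\qquad \omega_{jk}=-\omega_{kj}\ \text{ for }j\neq k,
\]
where the $\omega_{jk}$ are fixed linear functions of $Y$, and the $S_j$ are fixed linear maps.
\end{Lemma}
\begin{proof}
Let $\mathcal W$ be the space of tuples $(\sum_k\omega_{jk}\xi_k^2)_j$, with $\omega$ antisymmetric off the diagonal and arbitrary on it. It suffices to prove $\ker\Phi\subset\mathcal W$. Indeed, we may then take for $S=(S_j)$ a linear right inverse of $\Phi$ on its image, and choose $\omega$ linearly for $Y-S\Phi(Y)$.

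Let $(T_j)$ be orthogonal to $\mathcal W$. This means that
\[
\langle T_j,\xi_k^2\rangle=\langle T_k,\xi_j^2\rangle,\qquad\langle T_j,\xi_j^2\rangle=0.
\]
If $\sum_jc_j\xi_j^2=0$, the first relation shows that $\sum_jc_jT_j$ is orthogonal to every $\xi_k^2$, and is therefore zero. Hence there is a symmetric bilinear form $T$ on symmetric matrices with $T(\xi_j^2,\cdot)=\langle T_j,\cdot\rangle$. By the second relation the quartic $\xi\mapsto T(\xi^2,\xi^2)$ vanishes on $\Xi$, and so vanishes identically. Thus $T$, as a $4$-tensor, is orthogonal to all fully symmetric $4$-tensors.

Now let $\Phi(Y)=0$ and put $V=\frac12\sum_j(\xi_j^2\otimes Y_j+Y_j\otimes\xi_j^2)$. This tensor is symmetric within each pair of indices and under exchange of the pairs. Also $V_{pr,qs}-V_{ps,qr}=\Phi(Y)_{pqrs}=0$. So $V$ is fully symmetric, and $\sum_j\langle T_j,Y_j\rangle=\langle T,V\rangle=0$. Hence $Y\in\mathcal W$.
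\end{proof}

\subsection{Reusing a block of coordinates}

Fix an integer $\sigma\geq1$, which will be the ratio of consecutive frequencies. The constants below do not depend on it. Let $\Theta$ be the $1$-periodic function of mean zero with $\Theta''=\psi^2-1$.

\begin{definition}
A \emph{block} is a smooth map $z:\TT\to\CC^{2D}$, together with smooth complex functions $H_j$ such that $\nabla^2z_a=\sum_{j\in J_a}H_j\xi_j^2$ for each register $a$. It is \emph{$(\kappa,\mu)$-admissible} if
\begin{enumerate}
\item[(A1)] $\norm{\nabla^iH_j}\leq\sigma^2\kappa\mu^i$ for $i=0,1,2$;
\item[(A2)] $\norm{\langle H_j,H_k\rangle}\leq\sigma^2\kappa^2$ for distinct $j,k$ with the same register;
\item[(A3)] $\norm{\LL\QQ(z)}\leq\kappa^2$.
\end{enumerate}
We put $\Pi(z)=c_0\sum_j|H_j|^2\xi_j^2$, where $c_0=\int_0^1(\Theta')^2$.
\end{definition}

By itself, (A1) would bound the quantities in (A2) and (A3) only by $C\sigma^4\kappa^2$. These two conditions record cancellations, and the next lemma shows that the cancellations survive when the block is reused.

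\begin{Lemma}[Reuse of a block]\label{lem:step}
There are $\eps_0\in(0,1)$ and $C_0$ with the following property. Let $\nu\geq1$ be an integer, let $\kappa>0$, and put
\[
\lambda=\sigma\nu,\qquad K=\sigma^2\kappa,\qquad\delta=(\sigma\kappa/\nu)^2.
\]
Let $z$ be an $(\eps_0\kappa,\sigma^{-4}\nu)$-admissible block. Let $A$ be a $C^2$ symmetric matrix field with $\norm{A-\delta I}\leq\eps_0\delta$ and $\norm{\nabla^2A}\leq\kappa^2$. Then there are a $(C_0\kappa,\lambda)$-admissible block $z'$ and a smooth vector field $X$ such that
\begin{equation}\label{eq:step}
\QQ(z')-\QQ(z)+\sym\nabla X=A+\nu^{-2}\Pi(z)+E,
\end{equation}
where, for $i=0,1,2$,
\begin{gather}
\norm{E}\leq C_0\kappa^2\nu^{-2},\qquad\norm{\nabla^2E}\leq C_0\kappa^2,\label{eq:E}\\
\norm{\nabla^iX}\leq C_0(\norm{\nabla z}+K/\nu)K\nu^{i-2},\label{eq:X}\\
\norm{\nabla^i(z'-z)}\leq C_0K\nu^{i-2}.\label{eq:z}
\end{gather}
\end{Lemma}

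\begin{proof}
Write $f=\OO_\nu(t)$ if $\norm{\nabla^if}\leq Ct\nu^i$ for $i=0,1,2$. Write $S\approx S'$ if $S-S'=\sym\nabla X+E$, where $E$ and $X$ satisfy \eqref{eq:E} and \eqref{eq:X} with some constant. Fields of size $\OO_\nu(\kappa^2/\nu^2)$ or $\OO_\lambda(\kappa^2/\lambda^2)$ satisfy \eqref{eq:E}. Fields of size $\OO_\nu(K^2/\nu^3)$ satisfy \eqref{eq:X}. We repeatedly use $\sigma^{-4}K^2=\kappa^2$ and $\delta^{1/2}=K/\lambda$.

In this proof $\chi_j$ and $\phi_{k,a}$ are evaluated at $\nu x$. Put $\theta_j(x)=\nu^{-2}\Theta(\nu\xi_j\cdot x-o_j)$, so that
\[
\nabla^2\theta_j=(\chi_j-1)\xi_j^2.
\]
We need an averaging rule. Let $f$ be a fixed smooth $1$-periodic function, and suppose that $c=\OO_\nu(K^2/\nu^2)$ and $\nabla^2c=\OO_\nu(\kappa^2)$. Then
\begin{equation}\label{eq:average}
c\,f(\nu\xi_j\cdot x-o_j)\,\xi_j^2\approx c\Big(\int_0^1f\Big)\xi_j^2.
\end{equation}
Indeed, the difference is $c\nabla^2g$ for a periodic $g$ with $\norm{\nabla^ig}\leq C\nu^{i-2}$, $i\leq3$. By \eqref{eq:parts} it equals $g\nabla^2c+\sym\nabla(c\nabla g-g\nabla c)$.

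\smallskip\noindent\emph{1. Moving the target onto the slabs.}
Let $\bar A$ be the mollification of $A$ at scale $1/\nu$. Then $A-\bar A$ satisfies \eqref{eq:E}. We have $\bar A=\sum_jA_j\xi_j^2$, where
\[
A_j=\gamma\delta+\tfrac1{2D}L_{\xi_j}(\bar A-\delta I).
\]
These coefficients satisfy $\norm{A_j-\gamma\delta}\leq C\eps_0\delta$, $\norm{\nabla^iA_j}\leq C\delta\nu^i$ for $i\leq4$, and $\nabla^2A_j=\OO_\nu(\kappa^2)$. By \eqref{eq:average},
\begin{equation}\label{eq:target}
\sum_jA_j\chi_j\xi_j^2\approx A.
\end{equation}

\noindent\emph{2. Moving the old curvature onto the slabs.}
Let $\bar H_j$ be the mollification of $H_j$ at scale $1/\nu$. By (A1),
\begin{equation}\label{eq:Hbar}
H_j-\bar H_j=\OO_\nu(\eps_0\sigma^{-4}K),\qquad
\norm{\nabla^i\bar H_j}\leq C\sigma^{-4}K\nu^i\quad(1\leq i\leq4).
\end{equation}
Define $w_a=\sum_{j\in J_a}\bar H_j\theta_j$. Then $\norm{\nabla^iw}\leq CK\nu^{i-2}$ for $i\leq3$, and
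\begin{equation}\label{eq:swept}
\nabla^2(z_a+w_a)=\sum_{j\in J_a}\bar H_j\chi_j\xi_j^2+\rho_a,
\end{equation}
where
\[
\rho_a=\sum_{j\in J_a}\big[(H_j-\bar H_j)\xi_j^2+2\nabla\bar H_j\odot\nabla\theta_j+\theta_j\nabla^2\bar H_j\big]=\OO_\nu(\sigma^{-4}K).
\]

\noindent\emph{3. Moving the resulting error onto the slabs.}
Let $G_{jk}=\langle\bar H_j,\bar H_k\rangle$ if $a(j)=a(k)$, and $G_{jk}=0$ otherwise. By \eqref{eq:Hbar}, removing the bars changes $G_{jk}$ by $\OO_\nu(\eps_0^2\kappa^2)$. Together with (A2) and \eqref{eq:Hbar}, this gives
\begin{equation}\label{eq:G}
\norm{G_{jk}}\leq C\eps_0^2\sigma^2\kappa^2\quad(j\neq k),\qquad
\norm{\nabla^iG_{jk}}\leq C\kappa^2\nu^i\quad(1\leq i\leq4,\ \text{all }j,k).
\end{equation}
The vector field $\sum_a\langle w_a,\nabla(2z_a+w_a)\rangle$ satisfies \eqref{eq:X}. Therefore \eqref{eq:parts} and \eqref{eq:swept} give
\begin{align}
\QQ(z+w)-\QQ(z)&\approx-\sum_a\langle w_a,\nabla^2(2z_a+w_a)\rangle
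\approx-\sum_{j,k}G_{jk}\theta_j(\chi_k+1)\xi_k^2\notag\\
&=-\sum_jG_{jj}\theta_j(\chi_j+1)\xi_j^2-\sum_{j\neq k}G_{jk}\theta_j\chi_k\xi_k^2-\sum_j\theta_jY_j,\label{eq:three}
\end{align}
where $Y_j=\sum_{k\neq j}G_{jk}\xi_k^2$.

The mean of $-\Theta(\psi^2+1)=-\Theta(\Theta''+2)$ is $c_0$. By \eqref{eq:average}, the first term of \eqref{eq:three} is $\approx\nu^{-2}\Pi(z)$. The second term is already supported on the slabs.

For the third term we apply Lemma \ref{lem:algebra} at each point. Since $\xi_j^2\wedge\xi_j^2=0$, we have $\Phi(Y)=\sum_{j,k}G_{jk}\,\xi_j^2\wedge\xi_k^2$. By \eqref{eq:L}, this differs from $\LL\QQ(z)$ by at most $C\kappa^2$. Hence (A3) and \eqref{eq:G} give $\Phi(Y)=\OO_\nu(\kappa^2)$, and so $\theta_jS_j(\Phi(Y))\approx0$.

Every $\omega_{jk}$, including those on the diagonal, is a linear combination of off-diagonal entries of $(G_{jk})$. It therefore satisfies both bounds in \eqref{eq:G}. In particular $\omega_{jj}\theta_j\xi_j^2\approx0$ by \eqref{eq:average}. Furthermore, by \eqref{eq:parts},
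\begin{align*}
\sum_{j\neq k}\omega_{jk}\theta_j(\chi_k-1)\xi_k^2
&=\sum_{j\neq k}\omega_{jk}\theta_j\nabla^2\theta_k\\
&\approx-\sum_{j\neq k}\omega_{jk}\nabla\theta_j\odot\nabla\theta_k-\sum_{j\neq k}\theta_j\nabla\omega_{jk}\odot\nabla\theta_k.
\end{align*}
The first sum in the last line vanishes by antisymmetry, and the second is $\OO_\nu(\kappa^2/\nu^2)$. Thus $\sum_j\theta_jY_j\approx\sum_{j\neq k}\omega_{jk}\theta_j\chi_k\xi_k^2$. We conclude that
\begin{equation}\label{eq:onslabs}
\QQ(z+w)-\QQ(z)\approx\nu^{-2}\Pi(z)-\sum_ke_k\chi_k\xi_k^2,\qquad
e_k=\sum_{j:\,j\neq k}(G_{jk}+\omega_{jk})\theta_j.
\end{equation}
Here $\norm{e_k}\leq C\eps_0^2\delta$, and $\norm{\nabla^ie_k}\leq C\delta\nu^i$ for $i\leq4$.

\smallskip\noindent\emph{4. Adding the spirals.}
Fix $\eps_0$ so small that $A_k+e_k\geq\gamma\delta/2$. Define
\[
b_{k,a}=\sqrt{A_k+e_k}\;\phi_{k,a},\qquad
s_a=\frac1{2\pi\lambda}\sum_kb_{k,a}\,e^{2\pi\mathrm i\lambda\xi_k\cdot x},\qquad
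z'=z+w+s.
\]
Then $\norm{\nabla^ib_{k,a}}\leq C\delta^{1/2}\nu^i$ for $i\leq4$, and $s=\OO_\lambda(K/\lambda^2)$. Since $\lambda\geq\nu$, this proves \eqref{eq:z}. By \eqref{eq:alloc} and Remark \ref{rem:flat},
\begin{equation}\label{eq:spiral}
\QQ(s)=\sum_k(A_k+e_k)\chi_k\xi_k^2+(2\pi\lambda)^{-2}\sum_{k,a}\nabla b_{k,a}\otimes\nabla b_{k,a}.
\end{equation}
The last term does not oscillate at frequency $\lambda$. It is $\OO_\nu(\delta/\sigma^2)=\OO_\nu(\kappa^2/\nu^2)$.

The vector field $\sum_a\langle s_a,\nabla(z_a+w_a)\rangle$ satisfies \eqref{eq:X}, and $s_a\chi_j=0$ for $j\in J_a$. Hence, by \eqref{eq:parts} and \eqref{eq:swept},
\[
\QQ(z')-\QQ(z+w)-\QQ(s)\approx-2\sum_a\langle s_a,\rho_a\rangle=\OO_\lambda(\kappa^2/\lambda^2).
\]
Combining this with \eqref{eq:target}, \eqref{eq:onslabs} and \eqref{eq:spiral} proves \eqref{eq:step}--\eqref{eq:X}.

\smallskip\noindent\emph{5. Admissibility of the new block.}
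For $j\in J_a$ put
\begin{align*}
H_j'={}&\bar H_j\chi_j+L_{\xi_j}(\rho_a)\\
&+\sum_ke^{2\pi\mathrm i\lambda\xi_k\cdot x}\Big(-2\pi\lambda b_{k,a}\mathbf 1_{\xi_k=\xi_j}
+2\mathrm i\,L_{\xi_j}(\xi_k\odot\nabla b_{k,a})+\frac{L_{\xi_j}(\nabla^2b_{k,a})}{2\pi\lambda}\Big).
\end{align*}
Then $\nabla^2z'_a=\sum_{j\in J_a}H'_j\xi_j^2$ and $H'_j=\OO_\lambda(K)$, which gives (A1).

To check (A2), fix a register $a$ and a point. Suppose first that the point lies in the support of no $\phi_{k,a}$. Then $H_j'=\bar H_j\chi_j+\OO(\sigma^{-4}K)$, and \eqref{eq:G} gives the required bound. Suppose next that it lies in the support of $\phi_{k,a}$. By Remark \ref{rem:flat},
\[
e^{-2\pi\mathrm i\lambda\xi_k\cdot x}H_j'=-2\pi\lambda b_{k,a}\mathbf 1_{\xi_k=\xi_j}+\mathrm i\,y_j+\OO(\kappa),\qquad y_j\in\RR,\quad|y_j|\leq C\sigma\kappa.
\]
The first term has size $\OO(\sigma^2\kappa)$, is real, and is present for only one $j\in J_a$. It is orthogonal to the imaginary terms. So $|\langle H_j',H_l'\rangle|\leq C\sigma^2\kappa^2$ for distinct $j,l\in J_a$.

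Finally, (A1) for $z$ gives $\nu^{-2}\norm{\nabla^2\Pi(z)}\leq C\kappa^2$. Applying $\LL$ to \eqref{eq:step} yields $\norm{\LL\QQ(z')}\leq C\kappa^2$, which is (A3).
\end{proof}

\subsection{The von K\'arm\'an system}\label{sec:vk}

A block produced at frequency $\nu$ can be reused at frequency $\sigma^5\nu$. We therefore use five blocks in rotation, that is, $20D$ real coordinates. For symmetric matrix fields $B=(B_1,\dots,B_{20D})$ write $v\cdot B=\sum_av_aB_a$.

\begin{prop}\label{prop:vk}
Let $\mu\geq1$ be an integer and $0<\eta\leq\frac12$. Let $A$ and $B$ be of class $C^2$, with
\[
\norm{A-I}\leq\eps_0/2,\qquad\norm{\nabla^2A}\leq\mu^2,\qquad\norm{\nabla^iB}\leq\mu^{i+1}\quad(i=0,1,2).
\]
Then there are smooth maps $v:\TT\to\RR^{20D}$ and $X:\TT\to\RR^D$ such that
\begin{gather*}
\norm{\QQ(v)-2v\cdot B+\sym\nabla X-A}\leq\eta,\\
\norm{\nabla^iv}+\norm{\nabla^iX}\leq\exp\big(C\sqrt{\log(1/\eta)}\big)\mu^{i-1}\qquad(i=0,1,2).
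\end{gather*}
\end{prop}

\begin{proof}
Let $\Gamma\geq2$ be a large integer depending only on $D$, and let $L\geq3$ be the number of steps. Put $\sigma=\Gamma^L$ and
\[
\nu_q=\sigma^{q+3}\mu,\qquad\kappa_q=\Gamma^q\sigma^2\mu,\qquad K_q=\sigma^2\kappa_q,\qquad
\delta_q=\Big(\frac{\sigma\kappa_q}{\nu_q}\Big)^2=\Big(\frac\Gamma\sigma\Big)^{2q}.
\]
Split $\RR^{20D}$ into five copies of $\CC^{2D}$. We construct blocks $z^q$, with values in copy number $q$ modulo $5$, and vector fields $X^q$. We start from $z^{-5}=\dots=z^{-1}=0$ and $X^0=0$. Set $v^q=z^{q-5}+\dots+z^{q-1}$ and
\[
\DD_q=A-\QQ(v^q)+2v^q\cdot B-\sym\nabla X^q-\sum_{t=q-5}^{q-1}\nu_{t+5}^{-2}\Pi(z^t).
\]
The last sum sets aside the metric that each block will produce when it is next reused. We claim that each $z^t$ with $0\leq t<q$ is $(C_0\kappa_t,\sigma\nu_t)$-admissible, and that
\begin{equation}\label{eq:ledger}
\norm{\DD_q-\delta_qI}\leq\eps_0\delta_q/2,\qquad\norm{\nabla^2\DD_q}\leq\kappa_q^2.
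\end{equation}

This holds for $q=0$. Assume it for $q$. Since $\sigma\nu_{q-5}=\sigma^{-4}\nu_q$, the block $z^{q-5}$ is $(\eps_0\kappa_q,\sigma^{-4}\nu_q)$-admissible once $\Gamma^5\geq C_0/\eps_0$. Also $\delta_{q+1}\leq\Gamma^{-2}\delta_q$. So for large $\Gamma$, Lemma \ref{lem:step} applies to this block, with parameters $\nu_q,\kappa_q$ and target $\DD_q-\delta_{q+1}I$. Call its outputs $z^q$ and $X^{q+1}-X^q$. The five copies are orthogonal, so \eqref{eq:step} gives
\[
\DD_{q+1}-\delta_{q+1}I=-E+2(z^q-z^{q-5})\cdot B-\nu_{q+5}^{-2}\Pi(z^q).
\]
Each of the three terms is bounded by $C\kappa_q^2/\nu_q^2$, and its second derivatives are bounded by $C\kappa_q^2$. For the first term this is \eqref{eq:E}. For the second it follows from \eqref{eq:z}, since $\mu\leq\nu_q$ and $K_q\mu\leq\kappa_q^2$. For the third it follows from (A1), since $\nu_{q+5}=\sigma^5\nu_q$. Now
\[
\kappa_q^2/\nu_q^2=\Gamma^{-2}\delta_{q+1},\qquad\kappa_q^2=\Gamma^{-2}\kappa_{q+1}^2,
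\]
and $C$ does not depend on $\Gamma$. Fixing $\Gamma$ large proves \eqref{eq:ledger} for $q+1$.

Take $v=v^L$ and $X=X^L$. The error in the equation is at most
\[
C\delta_L+CK_L^2/\nu_L^2\leq C\sigma^2\delta_L\leq C\Gamma^{-L(L-2)}.
\]
We have $K_q/\nu_q=\sigma(\Gamma/\sigma)^q$. By \eqref{eq:z}, all blocks therefore satisfy $\norm{\nabla z^q}\leq C\sigma$. Moreover $\sum_{q<L}K_q\nu_q^{i-2}\leq C\sigma^4\Gamma^L\mu^{i-1}$ for $i=0,1,2$. Summing \eqref{eq:X} and \eqref{eq:z} gives
\[
\norm{\nabla^iv}+\norm{\nabla^iX}\leq C\Gamma^{6L}\mu^{i-1}.
\]
It remains to choose $L$ of order $\sqrt{\log(1/\eta)}$.
\end{proof}

\subsection{Smoothness and distortion of the embedding}

We now pass to the full metric equation. For $\beta\geq1$, let $\mathcal G(\beta)$ be the set of $C^2$ metrics $g$ on $\TT$ with $g\geq\beta^{-1}I$ and $\norm{g}_{C^2}\leq\beta$.

\begin{Theorem}[Embedding a torus]\label{thm:torus}
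There is $C=C(D,\beta)$ such that the following holds for all $g\in\mathcal G(\beta)$.
\begin{enumerate}
\item For each $0<\eps\leq\frac12$ there is a smooth map $u:\TT\to\RR^{21D}$ with
\[
\norm{\QQ(u)-g}\leq\eps,\qquad\norm{\nabla^2u}\leq\exp\big(C\sqrt{\log(1/\eps)}\big).
\]
\item There is a $C^1$ map $u:\TT\to\RR^{21D}$ with $\QQ(u)=g$ and
\begin{equation}\label{eq:modulus}
|\nabla u(x)-\nabla u(y)|\leq r\exp\big(C\sqrt{\log(1/r)}\big),\qquad 0<r=\dist(x,y)\leq\tfrac12.
\end{equation}
\end{enumerate}
In both cases $|u(x)-u(y)|\geq C^{-1}\dist(x,y)$ for all $x,y$.
\end{Theorem}

\begin{proof}
Let $c_*=\beta^{-1/2}/10$. We shall choose $\eps_1\in(0,1)$ and then $\delta_0\leq1/(4\beta)$ small, depending only on $D,\beta$. With a large constant $C_1=C_1(D,\beta)$, fixed before $\delta_0$, put
\[
\delta_{q+1}=\delta_q^{5/4},\qquad\Lambda_q=\exp\big(C_1\sqrt{\log(1/\delta_q)}\big),\qquad K_{q+1}=\Lambda_qK_q.
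\]
We construct smooth maps $u_q:\TT\to\RR^{21D}$ with
\begin{equation}\label{eq:state}
\norm{g-\QQ(u_q)-\delta_qI}\leq\eps_1\delta_q,\qquad
\norm{\nabla^2u_q}\leq K_q,\qquad\norm{\nabla u_q-\nabla u_0}\leq c_*.
\end{equation}

\noindent\emph{1. The initial map.}
By \cite{Nash54}, the metric $g-\delta_0I$ has a $C^1$ isometric embedding into $\RR^{21D}$. A close smooth approximation $u_0$ is an embedding that satisfies the first inequality of \eqref{eq:state} strictly. The singular values of $\nabla u_0$ are at least $7c_*$. Its normal bundle is stably trivial and has rank $20D>D$, so it has a smooth orthonormal frame $\mathbf n^0$. Take $K_0\geq1+\norm{\nabla^2u_0}+\norm{\mathbf n^0}_{C^2}$.

The same $u_0$ serves all metrics uniformly close to $g$. Since $\mathcal G(\beta)$ is totally bounded in the uniform norm, finitely many initial maps serve the whole class. Quantities that depend on $u_0$ are therefore bounded in terms of $D,\beta$. The constants in the next part do not depend on $u_0$ or $K_0$.

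\smallskip\noindent\emph{2. The inductive step.}
Drop the index $q$. Put $\ell=\eps_1\delta^{1/2}/K$ and let $\bar u=u_\ell$. Then $\norm{\nabla\bar u-\nabla u}\leq\delta^{1/2}\leq c_*$, and $\norm{\nabla^{2+i}\bar u}\leq CK\ell^{-i}$ for $i=0,1,2$.

The singular values of $\nabla\bar u$ are at least $5c_*$. Hence a unit normal of $u_0$ has a component of length at most $2/5$ tangent to $\bar u$. Projecting $\mathbf n^0$ and applying Gram--Schmidt thus gives an orthonormal normal frame $\mathbf n$ of $\bar u$. Put $\tau=\nabla\bar u\,\QQ(\bar u)^{-1}$, so that $\nabla\bar u^T\tau=I$. Both $\mathbf n$ and $\tau$ are fixed smooth functions of $(\mathbf n^0,\nabla\bar u)$, evaluated on a fixed compact set. Therefore
\begin{equation}\label{eq:frames}
\norm{\nabla^i\mathbf n}+\norm{\nabla^i\tau}\leq CK\ell^{1-i}\qquad(i=1,2).
\end{equation}
Define
\[
A=\delta^{-1}\big(g-\QQ(\bar u)-\delta^{5/4}I\big),\qquad B_a=\delta^{-1/2}\langle\mathbf n_a,\nabla^2\bar u\rangle.
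\]
We have
\[
g-\QQ(\bar u)-\delta I=(g-g_\ell)+(g-\QQ(u)-\delta I)_\ell+(\QQ(u)_\ell-\QQ(\bar u)).
\]
By \eqref{eq:commutator} and \eqref{eq:state}, its derivatives of order $i=0,2$ are at most
\[
C\ell^{-i}(\ell^2+\eps_1\delta+K^2\ell^2)\leq C\eps_1\delta\ell^{-i}.
\]
For $\eps_1$ and $\delta_0$ small, $A$ and $B$ thus satisfy the hypotheses of Proposition \ref{prop:vk}, with an integer $\mu$ comparable to $1/\ell$. From now on $\eps_1$ is fixed. Apply the proposition with $\eta=\delta^{1/2}$, and let $\Lambda$ denote its exponential factor. Set
\[
u_{q+1}=\bar u+U,\qquad U=\delta^{1/2}\sum_av_a\mathbf n_a+\tfrac\delta2\,\tau X.
\]
Since $K/\mu\leq C\delta^{1/2}$, \eqref{eq:frames} gives $\nabla U=\delta^{1/2}\mathbf n\nabla v+\OO(\Lambda\delta)$. Hence $\QQ(U)=\delta\QQ(v)+\OO(\Lambda^2\delta^{3/2})$. By \eqref{eq:parts},
\begin{align*}
2\sym(\nabla\bar u^T\nabla U)&=2\sym\nabla(\nabla\bar u^TU)-2\langle U,\nabla^2\bar u\rangle\\
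&=\delta\sym\nabla X-2\delta\,v\cdot B+\OO(\Lambda\delta^{3/2}).
\end{align*}
Adding these, we obtain
\[
\norm{g-\QQ(u_{q+1})-\delta_{q+1}I}\leq C\Lambda^2\delta^{3/2}\leq\eps_1\delta_{q+1}
\]
if $\delta_0$ is small. Also $\norm{\nabla^iU}\leq C\Lambda\delta^{1/2}\mu^{i-1}$ for $i=0,1,2$. For $C_1$ large, this gives $\norm{\nabla^2u_{q+1}}\leq K_{q+1}$ and
\begin{equation}\label{eq:increments}
\norm{\nabla u_{q+1}-\nabla u_q}\leq\Lambda_q\delta_q^{1/2},\qquad
\norm{u_{q+1}-u_q}\leq\Lambda_q\delta_q^{1/2}/K_0.
\end{equation}
Choosing $\delta_0$ so that $\sum_q\Lambda_q\delta_q^{1/2}\leq c_*$ completes the induction.

\smallskip\noindent\emph{3. Injectivity.}
Choose $r_0\leq1/4$ such that $\nabla u_0$ varies by at most $c_*$ over distance $r_0$. For $\dist(x,y)\leq r_0$, \eqref{eq:state} gives $|u_q(x)-u_q(y)|\geq5c_*\dist(x,y)$. On the remaining pairs, $|u_0(x)-u_0(y)|$ has a positive minimum. By \eqref{eq:increments}, $\norm{u_q-u_0}\leq c_*/K_0$, and we take $K_0$ so large that this is at most a quarter of that minimum. The lower bound on distances follows, uniformly in $q$.

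\smallskip\noindent\emph{4. Conclusion.}
The numbers $\sqrt{\log(1/\delta_q)}$ grow geometrically, so $K_q\leq\exp(C\sqrt{\log(1/\delta_q)})$. For the first claim take $u_q$, with the first $q$ such that $(1+\sqrt D)\delta_q\leq\eps$. Then $\log(1/\delta_q)\leq C\log(1/\eps)$.

By \eqref{eq:increments}, $u_q$ converges in $C^1$ to a map $u$ with $\QQ(u)=g$ and $\norm{\nabla u-\nabla u_q}\leq C\delta_q^{1/4}$. Thus $|\nabla u(x)-\nabla u(y)|\leq K_qr+C\delta_q^{1/4}$. Taking the first $q$ with $\delta_q^{1/4}\leq r$ proves \eqref{eq:modulus}.
\end{proof}

We can now state the two main results.

\begin{Theorem}[Isometric embedding in linear dimension]\label{thm:exact}
Every closed smooth $d$-manifold with a $C^2$ Riemannian metric has an isometric embedding into $\RR^{42d}$ whose derivative has modulus of continuity $r\exp(C\sqrt{\log(1/r)})$, with $C$ depending on the manifold and the metric. In particular, this embedding belongs to $C^{1,\alpha}$ for every $\alpha<1$.
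\end{Theorem}
\begin{proof}
By Whitney's theorem, the manifold embeds smoothly into a small ball of $\RR^{2d}$, and hence into the torus of dimension $D=2d$. Extend the metric to the torus, using a tubular neighborhood and a partition of unity. Then restrict the map given by the second part of Theorem \ref{thm:torus}.
\end{proof}

\begin{Theorem}[Dimension reduction from samples]\label{thm:samples}
Let the Sampling Assumptions hold. There is $C=C(d,m,b)$, independent of $n$, such that for every $\eps$ with $Ch^m\leq\eps\leq\frac12$, Steps 1--3 produce from $R$ a $C^\infty$ map $F:\RR^n\to\RR^{42d+21}$ with the following properties.
\begin{enumerate}
\item $F$ embeds $\MM$ with distortion at most $\eps$.
\item $C^{-1}|x-y|\leq|F(x)-F(y)|\leq C|x-y|$ for all $x,y\in\MM$.
\item $\rch F(\MM)\geq\exp\big(-C\sqrt{\log(1/\eps)}\big)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
For $C$ large, the condition on $\eps$ makes $h$ as small as Section \ref{sec:reduction} requires. By Lemma \ref{lem:metric}, $G\in\mathcal G(\beta)$ with $\beta=\beta(d,m,b)$. Apply the first part of Theorem \ref{thm:torus}, with $D=2d+1$ and accuracy $\eps/2$, and put $F=u\circ\iota$. For a unit tangent vector $v$, Lemma \ref{lem:metric} gives $\big||dF(v)|^2-1\big|\leq\eps$. The second claim follows from \eqref{eq:iota} and the bounds on $u$, and it shows that $F|_\MM$ is injective.

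For $x,y\in\MM$, the vector $y-x$ is within $b|x-y|^2/2$ of $T_x\MM$, by \eqref{eq:federer}. Taylor's formula therefore gives
\[
\dist\big(F(y)-F(x),\,dF(T_x\MM)\big)\leq C(1+\norm{\nabla^2u})|x-y|^2.
\]
The third claim follows from this, the second claim and \eqref{eq:federer}.
\end{proof}

\begin{remark}
For $\eps=Ch^m$, the reduced sample $F(R)$ has fill distance $\OO(h)$ in a manifold of reach at least $h^{o(1)}$. Thus the sample remains dense relative to the reach, while geodesic distances are preserved to order $h^m$.
\end{remark}

\section{An example in which reach must be lost}\label{sec:example}

It is classical that the Gauss equation obstructs smooth isometric immersions in low dimension; see \cite{GR}. We make the obstruction quantitative, using a square function estimate of the type introduced by Dorronsoro \cite{Dorronsoro}.

\begin{Theorem}\label{thm:lower}
For each $d\geq4$ there are a smooth closed $d$-dimensional submanifold $\MM$ of some $\RR^n$ and a constant $C$ with the following property. If $N<d+d(d-1)/6$, and $F:\MM\to\RR^N$ is a $C^2$ embedding with distortion at most $\eps\in(0,1/C]$, then
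\[
\rch F(\MM)\leq C/\sqrt{\log(1/\eps)}.
\]
\end{Theorem}

\begin{proof}
Let $p$ be the largest integer smaller than $d(d-1)/6$. We may assume that $N=d+p$. Let $\mathcal C$ be the closure of the set of tensors $\sum_{a\leq p}S_a\wedge S_a$, with $S_a$ symmetric $d\times d$ matrices. It is semialgebraic, of dimension at most $pd(d+1)/2$. This is less than $d^2(d^2-1)/12$, the dimension of the space of algebraic curvature tensors.

Every algebraic curvature tensor occurs at a point of some smooth metric. So there are a smooth metric $g$ on the sphere and a coordinate ball $B_4$ on which the curvature tensor stays at distance at least $c_1>0$ from $\mathcal C$. Let $\MM$ be a smooth isometric embedding of this metric \cite{Nash56}.

Let $u$ denote $F$ in these coordinates, with $u(0)=0$. Put $K=\max\{1,1/\rch F(\MM)\}$. We may assume that $K\leq\log(1/\eps)$.

\smallskip\noindent\emph{1. A parametrization with controlled second derivatives.}
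The function
\[
2d_g(x,x+y)^2+2d_g(x,x-y)^2-d_g(x-y,x+y)^2
\]
is smooth and even for small $y$, and has no quadratic term. So it is $\OO(|y|^4)$. The parallelogram law and \eqref{eq:chord} then give, for $x\in B_3$ and $|y|\leq c/K$,
\[
|u(x+y)+u(x-y)-2u(x)|^2\leq C(\eps|y|^2+K^2|y|^4).
\]
Let $f$ be the mollification of $u$ at scale $\sqrt\eps$. The Hessian of the kernel is even and has integral zero, so $|\nabla^2f|\leq CK$ on $B_3$. Also $|\nabla f|\leq C$ and $|f-u|\leq C\sqrt\eps$. For $x\in B_2$ and $|y|=\eps^{1/4}$ we obtain
\[
|\nabla f(x)y|=|u(x+y)-u(x)|+\OO(K\sqrt\eps)=|y|_{g(x)}+\OO(K\sqrt\eps).
\]
Hence $|\QQ(f)-g|\leq CK\eps^{1/4}\leq\eps^{1/5}$ on $B_2$.

\smallskip\noindent\emph{2. Oscillation at every scale.}
Let $\ell\in[\eps^{1/20},\eps^{1/40}]$. As $\eps\to0$, we have $\QQ(f)_\ell\to g$ in $C^2(B_1)$. By \eqref{eq:commutator}, also $\QQ(f_\ell)\to g$ in $C^1(B_1)$. Both limits are uniform in $\ell$ and $F$. By the Gauss equation, the curvature tensor of $\QQ(f_\ell)$ lies in $\mathcal C$. For small $\eps$ it follows that
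\[
|\LL(\QQ(f)_\ell)-\LL\QQ(f_\ell)|\geq c_1/2\qquad\text{on }B_1.
\]
Fix $x\in B_1$, and let $P$ be the quadratic Taylor polynomial of $f_\ell$ at $x$. Expanding the quadratic expression \eqref{eq:L} shows that this difference equals $\LL(\QQ(f-P)_\ell)$ at $x$. Letting the two derivatives fall on the kernel gives
\begin{equation}\label{eq:beta}
c\leq\ell^{-2}\int_{|y|\leq1}\big|\nabla f(x+\ell y)-\nabla f_\ell(x)-\ell\,\nabla^2f_\ell(x)y\big|^2dy.
\end{equation}

\noindent\emph{3. Summing over the scales.}
Multiply $f$ by a cutoff which equals one on $B_2$ and is supported in $B_3$. Then $\int|\nabla^2f|^2\leq CK^2$. As a function of $x$, the expression inside \eqref{eq:beta} is obtained from $\nabla f$ by the Fourier multiplier
\[
e^{\mathrm i\ell\zeta\cdot y}-\hat\varphi(\ell\zeta)(1+\mathrm i\ell\zeta\cdot y),
\]
where $\varphi$ is the kernel. Its modulus is at most $C\min\{|\ell\zeta|^2,1\}$. Summing over dyadic $\ell$, we have $\sum_\ell\ell^{-2}\min\{|\ell\zeta|^4,1\}\leq C|\zeta|^2$. Now integrate \eqref{eq:beta} over $B_1$ and sum over the dyadic $\ell$ in our range. Plancherel's theorem gives $c\log(1/\eps)\leq CK^2$, as required.
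\end{proof}

\begin{remark}
By mollification, this manifold has no $C^{1,1}$ isometric embedding in those dimensions. Hence, for large $d$, the modulus in Theorem \ref{thm:exact} cannot be improved to $Cr$. We have not determined where the optimal inverse reach lies between $\sqrt{\log(1/\eps)}$ and $\exp(C\sqrt{\log(1/\eps)})$. Nor have we optimized the factor $42$. The dimension $42d$ is below the known quadratic bounds only when $d$ exceeds about $80$, and we do not know whether Theorem \ref{thm:exact} holds in $\RR^{2d}$.
\end{remark}

\subsection*{Appendix A -- Finding the linear coordinates}

We construct the map $\iota$ of Step 1. The constants depend only on $d,m,b$. Let $\Sigma$ be the set of unit secants $(x-y)/|x-y|$ of $\MM$.

Suppose that $R'\subset\MM$ has a small fill distance $t$. Then every element of $\Sigma$ is within $C\sqrt t$ of a unit secant of $R'$. For a chord of length at least $\sqrt t$, move its endpoints to $R'$. The direction of a shorter chord is within $C\sqrt t$ of a unit tangent vector, and hence of the direction of a chord of length between $\sqrt t$ and $2\sqrt t$.

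Let $t_0$ be a small constant, let $h\leq t_0$, and let $R_0$ be a maximal $t_0$-separated subset of $R$. It has fill distance at most $2t_0$, and by the volume bound it has at most $C$ points. Let $V$ be the span of their differences. By the preceding paragraph, the orthogonal projection onto $V$ satisfies $|P_Vs|\geq1/2$ for all $s\in\Sigma$. If $\dim V\leq2d+1$, take $\iota_0=P_V$, regarded as a map into $\RR^{2d+1}$.

Otherwise, let $\iota_0$ be $P_V$ followed by a uniformly random orthogonal projection of $V$ onto $2d+1$ dimensions. For each $s\in\Sigma$, the probability that $|\iota_0s|\leq2t$ is at most $Ct^{2d+1}$. The set $\Sigma$ is a union of boundedly many $C$-Lipschitz images of bounded subsets of $\RR^{2d}$; for short chords, use the base point, direction and length in a chart as parameters. So $\Sigma$ has a $t$-net with at most $Ct^{-2d}$ points. For a small constant $t$, the union bound shows that, with probability at least $1/2$, we have $|\iota_0s|\geq t$ on all of $\Sigma$.

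We repeat the random choice until $|\iota_0s|\geq t$ for all unit secants of $R$, which can be checked from the data. For small $h$ this implies $|\iota_0s|\geq t/2$ on $\Sigma$. Finally, $\MM$ is connected and has bounded volume and reach at least $1/b$, so its diameter is at most $C$. A small constant multiple of $\iota_0$ therefore satisfies \eqref{eq:iota}.

\begin{thebibliography}{99}\small

\bibitem{BW} R.~Baraniuk and M.~Wakin. Random projections of smooth manifolds. \emph{Found. Comput. Math.} 9, 2009.

\bibitem{BLW} J.-D.~Boissonnat, A.~Lieutier and M.~Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. \emph{J. Appl. Comput. Topol.} 3, 2019.

\bibitem{BK} D.~Broomhead and M.~Kirby. A new approach to dimensionality reduction: theory and algorithms. \emph{SIAM J. Appl. Math.} 60, 2000.

\bibitem{CHI} W.~Cao, J.~Hirsch and D.~Inauen. A Nash--Kuiper theorem for isometric immersions beyond Borisov's exponent. Preprint, 2025.

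\bibitem{CHIL} W.~Cao, J.~Hirsch, D.~Inauen and M.~Lewicka. Full flexibility of the Monge--Amp\`ere system in codimension $d_*-d+1$. arXiv:2603.28909.

\bibitem{CS} W.~Cao and L.~Sz\'ekelyhidi Jr. On the isometric version of Whitney's strong embedding theorem. arXiv:2306.12879.

\bibitem{Clarkson} K.~Clarkson. Tighter bounds for random projections of manifolds. \emph{Proc. Symposium on Computational Geometry}, 2008.

\bibitem{CDS} S.~Conti, C.~De~Lellis and L.~Sz\'ekelyhidi Jr. $h$-principle and rigidity for $C^{1,\alpha}$ isometric embeddings. In \emph{Nonlinear Partial Differential Equations}, Abel Symp. 7, Springer, 2012.

\bibitem{DS} S.~Daneri and L.~Sz\'ekelyhidi Jr. Non-uniqueness and $h$-principle for H\"older-continuous weak solutions of the Euler equations. \emph{Arch. Ration. Mech. Anal.} 224, 2017.

\bibitem{Dorronsoro} J.~Dorronsoro. A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.} 95, 1985.

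\bibitem{Federer} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93, 1959.

\bibitem{Fefferman} C.~Fefferman. Interpolation and extrapolation of smooth functions by linear operators. \emph{Rev. Mat. Iberoam.} 21, 2005.

\bibitem{FK} C.~Fefferman and B.~Klartag. Fitting a $C^m$-smooth function to data II. \emph{Rev. Mat. Iberoam.} 25, 2009.

\bibitem{GR} M.~Gromov and V.~Rokhlin. Embeddings and immersions in Riemannian geometry. \emph{Russian Math. Surveys} 25, 1970.

\bibitem{Gunther} M.~G\"unther. Isometric embeddings of Riemannian manifolds. \emph{Proc. International Congress of Mathematicians}, Kyoto, 1990.

\bibitem{Inauen} D.~Inauen. Flexibility of codimension one $C^{1,\theta}$ isometric immersions. arXiv:2603.08382.

\bibitem{IL} D.~Inauen and M.~Lewicka. Flexibility for the Monge--Amp\`ere system implies flexibility for isometric immersions into Riemannian manifolds. arXiv:2611.24712.

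\bibitem{Kallen} A.~K\"all\'en. Isometric embedding of a smooth compact manifold with a metric of low regularity. \emph{Ark. Mat.} 16, 1978.

\bibitem{Lewicka} M.~Lewicka. The Monge--Amp\`ere system: convex integration in arbitrary dimension and codimension. arXiv:2210.04363.

\bibitem{LL} M.~Lewicka and H.~Li. Flexibility of the isometric immersion system in arbitrary dimension and codimension and the energy scaling of prestrained thin films. arXiv:2607.15838.

\bibitem{MZ} M.~Meil\u{a} and H.~Zhang. Manifold learning: what, how, and why. arXiv:2311.03757.

\bibitem{Nash54} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.} 60, 1954.

\bibitem{Nash56} J.~Nash. The imbedding problem for Riemannian manifolds. \emph{Ann. of Math.} 63, 1956.

\bibitem{SL} B.~Sober and D.~Levin. Manifold approximation by moving least-squares projection (MMLS). arXiv:1606.07104.

\bibitem{Verma} N.~Verma. Distance preserving embeddings for general $n$-dimensional manifolds. \emph{J. Mach. Learn. Res.} 14, 2013.

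\bibitem{Wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\end{thebibliography}
\end{document}
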